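# THE ORDER OF LEAST MEDIAN OF SQUARES WITH FIXED CARRIERS

Claude

*Autonomous unpublished manuscript*

We attach to every $n$-row design of rank $k$ an index $\Gamma\ge k$, built from the $\ell_1$-geometry of its column space. The errors have a bounded symmetric unimodal density with a continuous negative derivative near the cutoff point. For every design with large $\Gamma$, the squared error of the least median of squares fit and $n$ times the downward shift of its scale are at least of order $\Gamma$. If $k/n\to0$ and the design satisfies either of two conditions, this is the exact order of the shift and of the truncated squared error. The conditions cover all one-way layouts and all designs with leverages $O(k/n)$. For $k/n\to 0$ and $\alpha_n\ge\frac12$, we deduce that Davies' consistency theorem holds for this estimator with $\lambda_n(\alpha_n)$, for all designs, if and only if $(1-\alpha_n)(n/k)^{2/3}\to\infty$. His normal limit for the scale holds for all designs if $k=o(n^{1/4})$, and otherwise fails whenever the leverages are $O(k/n)$.

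## 1. Introduction

Least median of squares goes back to Hampel (1975) and Rousseeuw (1984). Its $n^{-1/3}$ rate was established by Kim and Pollard (1990) for i.i.d. carriers and by Davies (1990) for fixed carriers. Davies measured the conditioning of the worst subset of $[n\alpha]$ carriers by a number $\lambda_n(\alpha)$. For S-estimators and fixed $\alpha<1$, he proved that $\lambda_n(\alpha)\|\hat b-\beta\|\to0$ in probability if $k\log n/n\to0$. For least median of squares he obtained the cube root rate and a normal limit for the scale, assuming that $k$ is fixed and that $\lambda_n(\alpha)$ stays away from zero for the standardized carriers.

Smucler (2016) weakened the growth condition for consistency to $k/n\to0$. He also obtained rates in increasing dimension, but for smooth loss functions. For the related maximum score estimator, Mukherjee, Banerjee and Ritov (2021) proved the upper bound $(k\log(n/k)/n)^{1/3}$ and a minimax lower bound $(k/n)^{1/3}$, with i.i.d. carriers. Minimax arguments cannot explain the rate of least median of squares, since at the normal model least squares is much faster. That a few good leverage points can make high breakdown estimators arbitrarily inefficient is known from Stefanski (1991); see also Example 1 of Davies (1990).

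These results do not say which feature of a given design determines the error. We show that, for a large class of designs, it is
$$\Gamma=\sum_{m=1}^k (N_m/m)^{1/3},$$
where $N_1\ge\dots\ge N_k$ are the successive maxima of $\|v\|_1^2/\|v\|_2^2$ on the column space. One may regard $N_m$ as the effective sample size of the $m$th direction. The index plays the part that $k$ plays for least squares. It is at least a constant times $\sum_iP_{ii}^{2/3}$, where the $P_{ii}$ are the leverages. In a one-way layout with group sizes $n_j$ it has order $\sum_jn_j^{1/3}$.

The main result, Theorem 2, is a lower bound of order $\Gamma$. It places no condition on the carriers beyond $\Gamma$ being large, and its constants do not depend on the design. The matching upper bound, which loses no logarithmic factor, does need a condition on the design, and Example 4 shows that some condition is unavoidable. We do not treat S-estimators with a smooth $\rho$-function.

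Several ideas are borrowed. The basis defining $N_m$ is the greedy $L_1$ principal component basis of Kwak (2008), applied to the standardized carriers. The dyadic treatment of an ellipsoid, and the iteration of minoration and concentration over scales, follow Talagrand (2021). Locating a maximizer by comparing local and global suprema is in the spirit of Chatterjee (2014).

Section 2 defines the index. Sections 3 and 4 contain the upper and lower bounds. Section 5 uses them to find the limits of Davies' Theorems 3 and 4 for least median of squares.

We write $\|\cdot\|$ for the Euclidean norm and $\sigma_i$ for independent fair signs. The relation $Y_n\asymp_p r_n$ means that $Y_n/r_n$ and $r_n/Y_n$ are both $O_p(1)$. Positive constants $c,C$ may change from line to line. They depend only on the error density and the coverage $p$, and on further parameters when these are quantified first. They never depend on $n$, $k$ or the design.

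## 2. The design index

Let
$$y_i=x_i^T\beta+\xi_i,\qquad 1\le i\le n,$$
with fixed carriers and i.i.d. errors of density $f$. The design matrix $X$ has column space $V\subset\mathbb R^n$ of dimension $k\ge1$. Fix $p\in(0,1)$, let $h$ be an integer with $|h-pn|\le1$, and define $a_0$ by $\mathbb P(|\xi_1|\le a_0)=p$. The following is assumed throughout.

**F1.** The density $f$ is bounded, even and nonincreasing on $[0,\infty)$. It is continuously differentiable near $a_0$, and $f'(a_0)<0$.

The estimator $\hat b$ is any minimizer of the $h$th smallest of the $|y_i-x_i^Tb|$, and $\hat s$ is the minimum value. Davies' scale is $\hat s/a_0$. Our bounds hold simultaneously for all minimizers.

Let $\xi_{(1)}<\dots<\xi_{(n)}$ be the ordered *absolute* errors and put $s_0=\xi_{(h)}$. This is the scale one would compute if $\beta$ were known, so $\hat s\le s_0$. We study the shift $s_0-\hat s$ and the error $\hat v=X(\hat b-\beta)$. The latter is measured by $\|\hat v\|^2$ or by the truncated loss
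$$q(v)=\sum_i\min(v_i^2,1).$$
By equivariance we take $\beta=0$ in the proofs.

Choose $u_1,\dots,u_k$ successively so that $u_m$ maximizes $\|u\|_1$ among the unit vectors of $V$ orthogonal to $u_1,\dots,u_{m-1}$. Ties may be broken in any way. Put
$$N_m=\|u_m\|_1^2,\qquad \Gamma=\Gamma(X)=\sum_{m=1}^k(N_m/m)^{1/3}.$$
The $N_m$ are nonincreasing, and
$$\|v\|_1\le N_m^{1/2}\|v\|\quad\text{for }v\in\operatorname{span}(u_m,\dots,u_k).\tag{1}$$
For $j\ge0$ let $\nu_j=N_{2^j}$, with $\nu_j=0$ if $2^j>k$, and put
$$\gamma_j=(4^j\nu_j)^{1/3},\qquad V_j=\operatorname{span}\{u_m:2^j\le m<2^{j+1}\}.$$
Let $P$ be the orthogonal projection onto $V$.

**LEMMA 1.** *For every design,*

(i) $k\le\Gamma\le\frac32k^{2/3}n^{1/3}$;

(ii) $\Gamma\le\sum_j\gamma_j\le2\Gamma$;

(iii) $\sum_iP_{ii}^{2/3}\le3\Gamma$.

PROOF. If $W$ is a subspace of dimension $d$, an extreme point $v$ of $W\cap[-1,1]^n$ has at least $d$ coordinates equal to $\pm1$. Hence $\|v\|_1^2/\|v\|^2\ge\|v\|_1\ge d$, and so $k-m+1\le N_m\le n$. Pairing $m$ with $k+1-m$ gives the lower bound in (i), and summation gives the upper bound.

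The terms of $\Gamma$ with $2^j\le m<2^{j+1}$ sum to at most $\gamma_j$. Those with $2^{j-1}<m\le2^j$ sum to at least $\gamma_j/2$. This proves (ii).

Let $w_{ij}^2$ be the sum of $u_{mi}^2$ over the basis vectors of $V_j$. Then $\sum_iw_{ij}^2\le2^j$. By Khintchine's inequality and (1),
$$\sum_iw_{ij}\le\sqrt2\,\mathbb E\Big\|\sum_{u_m\in V_j}\sigma_mu_m\Big\|_1\le(2^{j+1}\nu_j)^{1/2}.$$
Hölder's inequality gives $\sum_iw_{ij}^{4/3}\le2^{1/3}\gamma_j$. As $P_{ii}^{2/3}\le\sum_jw_{ij}^{4/3}$, (iii) follows from (ii). □

The upper bounds involve two more quantities. The first is
$$\Delta=\Delta(X)=\min\sum_rk_r^{2/3}n_r^{1/3}.$$
The minimum is over all partitions of the rows into groups, where the $r$th group has size $n_r$ and rank $k_r$. Thus $1\le\Delta\le k^{2/3}n^{1/3}$. The second is the fraction of the information that survives the deletion of any $t$ rows:
$$\kappa(t)=\min_{|S|\le t}\ \min_{v\in V,\ \|v\|=1}\ \sum_{i\notin S}v_i^2 .$$

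Fix $0<\tau<\min(1,a_0/4)$ so small that $f$ is positive, with a continuous negative derivative, on a neighbourhood of $[a_0-2\tau,a_0+2\tau]$. For $a\in A=[a_0-\tau,a_0+\tau]$ define
$$K(a)=\sum_i1\{|\xi_i|\le a\},\qquad \chi_i(y)=1\{|\xi_i-y|\le a\}-1\{|\xi_i|\le a\},\qquad G_a(v)=\sum_i\chi_i(v_i).$$
Then
$$\hat s\le a\iff\max_{v\in V}G_a(v)\ge h-K(a)\iff G_a(\hat v)\ge h-K(a).\tag{2}$$
Since $\mathbb E\chi_i(y)=-\int_0^{|y|}(f(a-t)-f(a+t))\,dt$, F1 gives a constant $c_*>0$ with
$$\mathbb EG_a(v)\le-c_*q(v),\qquad a\in A.\tag{3}$$
For $I\subset\{1,\dots,n\}$ put $Z_a^I(v)=\sum_{i\in I}(\chi_i(v_i)-\mathbb E\chi_i(v_i))$. For fixed $a$ the hyperplanes $v_i=\xi_i\pm a$ are almost surely in general position in $V$. Suprema over open subsets of $V$ may therefore be restricted to a countable dense set.

Besides symmetrization, the contraction principle and Chernoff's bounds, we use the following known results.

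**T1** [the little Grothendieck theorem in dual form; Pisier (2012), Section 5]. If $|\cdot|_*$ is a Euclidean norm on $V$ with $\|y\|_1\le|y|_*$, there are $w_i>0$ with $\sum w_i=1$ and $\sum y_i^2/w_i\le2|y|_*^2$ on $V$.

**T2** [Boucheron, Lugosi and Massart (2013), Theorem 6.12]. If $Q=\sup_y\sum_ig_{i,y}(\zeta_i)$ with independent $\zeta_i$ and $0\le g_{i,y}\le1$, then $Q$ is self-bounding, and $\log\mathbb Ee^{\lambda Q}\le(e^\lambda-1)\mathbb EQ$ for $\lambda\ge0$.

**T3** [Haussler (1995) with Dudley's entropy bound]. Let $\mathscr C$ be a class of subsets of an $N$-point set, of VC dimension at most $d$, whose members have at most $Q$ points. Then $\mathbb E\max_{T\in\mathscr C}|\sum_{i\in T}\sigma_i|\le C(dQ\log(eN/Q))^{1/2}$.

**T4** [Klein and Rio (2005)]. Let $Y=\sup_y|\sum_ig_{i,y}(\zeta_i)|$ over a countable class, with independent $\zeta_i$ and centred summands bounded by 2. Then $\operatorname{Var}Y\le C(\mathbb EY+\sup_y\sum_i\mathbb Eg_{i,y}(\zeta_i)^2)$.

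**T5** [Talagrand (2021), Theorem 6.4.1]. If $T\subset[-1,1]^n$ has at least $e^\ell>1$ points, with squared mutual distances at least $r$, then $\mathbb E\max_{t\in T}\sum\sigma_it_i\ge c\min(\sqrt{r\ell},r)$.

**T6** [Talagrand's convex concentration inequality; Boucheron, Lugosi and Massart (2013), Chapter 7]. If $\Phi$ is convex and $L$-Lipschitz, then $\mathbb P(|\Phi(\sigma)-\mathbb E\Phi(\sigma)|\ge u)\le C\exp(-cu^2/L^2)$.

## 3. Upper bounds

We first bound $Z_a^I$ on Euclidean balls. The next lemma deals with the last step of the chaining, where a VC bound would cost a logarithm.

**LEMMA 2.** *Let $|\cdot|_*$ be as in* T1, *and let $\delta_i$ be independent positive variables with densities bounded by $4\|f\|_\infty$. Put $Q=\sup\sum_i1\{\delta_i\le|y_i|\}$, the supremum being over $y\in V$ with $|y|_*\le r$. Then*
$$\log\mathbb Ee^{\lambda Q}\le C(k+re^{2\lambda}),\qquad\lambda\ge1.$$

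PROOF. Take $w_i$ from T1. Put $\vartheta=ke^{-\lambda}$ and $\varphi(t)=\min(t^2,1)$. Then
$$1\{\delta_i\le|y_i|\}\le1\{\delta_i\le\vartheta w_i\}+\varphi(y_i/\delta_i)1\{\delta_i>\vartheta w_i\},$$
and $\mathbb E\varphi(y_i/\delta_i)\le C|y_i|$. As $\varphi$ is 2-Lipschitz, symmetrization and contraction give
$$\mathbb EQ\le C\vartheta+Cr+4\,\mathbb E\sup_y\sum_i\frac{y_i}{\sqrt{w_i}}\,\zeta_i,\qquad \zeta_i=\sigma_i\frac{\sqrt{w_i}}{\delta_i}1\{\delta_i>\vartheta w_i\}.$$
The $\zeta_i$ are independent and centred, with variances at most $C/\vartheta$. The vectors $(y_i/\sqrt{w_i})$ lie in a ball of radius $\sqrt2r$ in a $k$-dimensional subspace. The last expectation is therefore at most $Cr\sqrt{k/\vartheta}$. Hence $\mathbb EQ\le C(ke^{-\lambda}+re^{\lambda/2})$, and T2 completes the proof. □

**LEMMA 3.** *For every design, every $I$, and all $a\in A$, $x>0$ and $\lambda\ge1$,*
$$\mathbb E\sup_{v\in V,\ \|v\|^2\le x\Gamma}|Z_a^I(v)|\le C\Gamma\big(\lambda^{-1}+e^{2\lambda}\sqrt x\big).$$

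PROOF. Write $Z=Z_a^I$ and $J=[\log_2\Gamma]$. By Lemma 1(i), $V=V_0\oplus\dots\oplus V_J$. For $0\le j\le J$ put
$$g_j=\sum_{l=0}^J2^{-|j-l|/2}(\gamma_l+2^l),\qquad r_j=\sqrt x\,g_j^22^{-j}.$$
Then $g_j\ge\max(\gamma_j,2^j)$, $\sum g_j\le C\Gamma$ and $g_l\le2^{|j-l|/2}g_j$. In particular $r_l\le4^{j-l}r_j$ for $l\le j$.

Write a vector of the ball as $v=\sum_l\sqrt{xg_l}\,z_l$ with $z_l\in V_l$. Then $\sum g_l\|z_l\|^2\le\Gamma$. The Cauchy–Schwarz inequality and (1) give
$$\sum_lg_l\|z_l\|\le C\Gamma,\qquad \|\sqrt{xg_l}\,z\|_1\le r_l\|z\|\quad(z\in V_l).\tag{4}$$

Define $\pi_jv$ as follows. Discard the $z_l$ with $l>j$. For $l\le j$, round the coordinates of $z_l$ in the basis $(u_m)$ towards zero, to integer multiples of $2^{-l/2}8^{l-j}$. This changes $z_l$ by at most $8^{l-j}$ in norm. Put $\pi_{-1}v=0$. The grids are nested, so $\pi_jv$ determines $\pi_{j-1}v$, and
$$\|\pi_jv-\pi_{j-1}v\|_1\le r_j\|z_j\|+\sum_{l<j}r_l8^{l-j+1}\le r_j(\|z_j\|+8).\tag{5}$$

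A grid point $w$ of level $j$ is described by one integer for each coordinate. Give an integer $m$ in block $l$ the weight $e^{-|m|/M}/(3M)$, where $M=8^{j-l}$. Let $e^{-L_j(w)}$ be the product of these weights. Then
$$\sum_we^{-L_j(w)}\le1,\qquad L_j(\pi_jv)\le C2^j+\sum_{l\le j}2^l\|z_l\|.\tag{6}$$

The variable $\chi_i(w_i)-\chi_i(w_i')$ takes values in $\{0,\pm1\}$ and is nonzero with probability at most $C|w_i-w_i'|$. Therefore
$$\log\mathbb E\exp\big(\pm s(Z(w)-Z(w'))\big)\le C_0s^2e^s\|w-w'\|_1,\qquad s>0.$$
Take $s_j=\lambda2^j/g_j\le\lambda$, and let $R_j$ be the positive part of
$$\sup_v\Big(s_j|Z(\pi_jv)-Z(\pi_{j-1}v)|-C_0s_j^2e^\lambda\|\pi_jv-\pi_{j-1}v\|_1-L_j(\pi_jv)\Big).$$
The expression in brackets depends only on $\pi_jv$. Summing its exponential over the grid and using (6) shows that $\mathbb ER_j\le2$. By (5) and (6),
$$|Z(\pi_jv)-Z(\pi_{j-1}v)|\le\frac{g_j}\lambda\Big(R_j+C+\sum_{l\le j}2^{l-j}\|z_l\|\Big)+C\lambda e^\lambda\sqrt x\,g_j(1+\|z_j\|).$$
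Sum over $j$, using (4) and $\sum_{j\ge l}2^{l-j}g_j\le Cg_l$. This gives the asserted bound for $\mathbb E\sup_v|Z(\pi_Jv)|$.

It remains to treat $v-\pi_Jv$. For $y=\sum\sqrt{xg_l}\,y^{(l)}$ with $y^{(l)}\in V_l$, define
$$|y|_*^2=2\sum_l2^{J-l}r_l^2\|y^{(l)}\|^2.$$
By (4) and the Cauchy–Schwarz inequality, $\|y\|_1\le|y|_*$. Also $|v-\pi_Jv|_*\le2r_J\le C\sqrt x\,\Gamma$.

For a grid point $w$ of level $J$, let $Q(w)$ be the variable of Lemma 2 with $r=2r_J$ and with $\delta_i$ the distance from $\xi_i$ to $\{w_i-a,w_i+a\}$. Then
$$|Z(v)-Z(\pi_Jv)|\le Q(\pi_Jv)+Cr_J.$$
By Lemma 2 and (6), the positive part of
$$\sup_w\big(\lambda Q(w)-C(k+r_Je^{2\lambda})-L_J(w)\big)$$
has mean at most 1. Finally $k\le\Gamma$, and $L_J(\pi_Jv)\le C\Gamma$ by (4) and (6). This proves the lemma. □

The estimator need not lie in a Euclidean ball, because it may abandon some observations altogether. We therefore also need a global bound.

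**LEMMA 4.** *For every design, every $I$, and all $a\in A$ and $M>0$,*
$$\mathbb E\sup_{v\in V}\big(|Z_a^I(v)|-Mq(v)\big)\le C\Delta\max(M^{-1/11},M^{-1}).$$

PROOF. The left side is subadditive over groups of rows, and groups of rank zero contribute nothing. It is therefore enough to prove the bound with $D=k^{2/3}n^{1/3}$ in place of $\Delta$. Put $Y(t)=\sup_{q(v)<t}|Z_a^I(v)|$ and $\delta_i=\min(1,\,||\xi_i|-a|)$.

For $d=1,\frac12,\frac14,\dots$ let $I_d=\{i\in I:d/2<\delta_i\le d\}$, so that $\mathbb P(i\in I_d)\le Cd$. Consider the sums $\sum_i\chi_i(v_i)1\{i\in I_d\}$ with $q(v)<t$. Let $Y_d$ be the expected supremum of the modulus of the centred sum, and let $Q_d$ be the largest number of nonzero terms.

A nonzero term requires $|v_i|>d/2$, and this holds for at most $4t/d^2$ indices. Hence
$$Y_d\le2\mathbb EQ_d\le C\min(nd,t/d^2)\le Cn^{2/3}t^{1/3}.\tag{7}$$
For fixed $v$, the expected number of nonzero terms is at most $Ct/d$.

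Given the errors, the sign of a nonzero term does not depend on $v$. The sets of nonzero terms are symmetric differences of a fixed set with the sets $\{i\in I_d:|\xi_i-v_i|\le a\}$, so they have VC dimension at most $Ck$. Apply symmetrization and T3, bound $\log(eu)$ by $Cu^{1/5}$, and use Hölder's inequality. This gives
$$\max\big(Y_d,\ \mathbb EQ_d-Ct/d\big)\le Ck^{1/2}(\mathbb EQ_d)^{2/5}(nd)^{1/10}.$$
It follows that $\mathbb EQ_d\le C(t/d+k^{5/6}(nd)^{1/6})$. Together with (7) this yields
$$Y_d\le C\min\big((knd)^{1/2},\ k^{1/2}n^{1/10}t^{2/5}d^{-3/10}\big)+C\min\big(k^{5/6}(nd)^{1/6},\ n^{2/3}t^{1/3}\big).$$
The first minima sum to at most $CD^{3/4}t^{1/4}$, as one sees by splitting at $d=\sqrt{t/n}$. The second minimum is at most the geometric mean of its arguments with weights $8/11$ and $3/11$, which is $D^{10/11}t^{1/11}d^{4/33}$. Therefore
$$\mathbb EY(xD)\le CD(x^{1/4}+x^{1/11}).$$

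If $q(v)<xD$, then, since $n\le D^3$,
$$\operatorname{Var}Z_a^I(v)\le C\sum_i\min(|v_i|,1)\le C\sqrt{nxD}\le CD^2\sqrt x.$$
So T4 gives $\mathbb EY(xD)^2\le CD^2(x^{1/2}+x^{1/11})$. Take $x=\min(1,1/M)$. As $y-u\le y^2/u$ for $u>0$, the supremum in the lemma is at most
$$Y(xD)+\sum_{j\ge0}\frac{Y(2^{j+1}xD)^2}{M2^jxD}.$$
Its mean is at most $CDx^{1/11}(1+(Mx)^{-1})$, as required. □

These lemmas concern a fixed $a$. In (2) we need a width for which $K(a)$ has a prescribed value, because the fluctuations of $K(a)$ may be much larger than $\Gamma$. The next lemma provides such a width.

Let $\mathscr F_1$ and $\mathscr F_2$ be generated by the errors with $i\le n/2$ and $i>n/2$, respectively. Let $Z_a^1$ and $Z_a^2$ be the corresponding processes $Z_a^I$. Call $i$ *near* if $||\xi_i|-a_0|\le2\tau$. Let $\mathscr F_0$ be generated by the set of near indices, their errors, and $n$ independent uniform variables that are independent of the errors.

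**LEMMA 5.** *There is $c_0>0$ such that for each $\eta>0$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $j$ be an integer with $|j-h|\le c_0n$. For $a\in A$ and $r=0,1,2$, let $E_{a,r}\in\mathscr F_r$ be jointly measurable events with $\mathbb P(E_{a,r})\le\delta$. Then, with probability at least $1-\eta$, there is an $a\in A\cap(\xi_{(j)},\xi_{(j+1)})$ for which none of the three events occurs.*

PROOF. Given $\mathscr F_r$, the count $K(a)$ is a constant plus a binomial variable with $M_r$ trials and success probability bounded away from 0 and 1. For $r=0$ the trials are the indices that are not near. For $r=1,2$ they are the other half of the sample. In each case $\mathbb E(1+M_r)^{-1}\le C/n$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E_{a,r},\,K(a)=j)\le C\,\mathbb E\big(1_{E_{a,r}}(1+M_r)^{-1/2}\big)\le C\sqrt{\delta/n}.\tag{8}$$

Let $a_j$ be the $j/n$ quantile of $|\xi_1|$. For small $c_0$ and large $n$ it lies within $\tau/2$ of $a_0$. The density of $|\xi_1|$ is bounded, and is bounded away from zero on $A$. Hence there is $L=L(\eta)$ such that, for large $n$ and with probability at least $1-\eta/2$, the interval $(\xi_{(j)},\xi_{(j+1)})$ is longer than $1/(Ln)$ and is contained in
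$$A'=[a_j-Ln^{-1/2},\,a_j+Ln^{-1/2}]\subset A.$$

By (8), the set of $a\in A'$ for which $K(a)=j$ and some $E_{a,r}$ occurs has expected Lebesgue measure at most $CL\sqrt\delta/n$. Its measure exceeds $1/(Ln)$ with probability at most $CL^2\sqrt\delta$. This is less than $\eta/2$ for small $\delta$. □

**THEOREM 1.** *Suppose* F1 *holds. For each $\eta>0$ there is $C$ such that, for every design with $\Delta\le n/C$, the following hold with probability at least $1-\eta$.*

(i) $s_0-\hat s\le C\Delta/n$ *and* $q(\hat v)\le C\Delta$.

(ii) *If $\kappa=\kappa(C\Delta)>0$, then $s_0-\hat s\le C\Gamma/(\kappa n)$ and $\|\hat v\|^2\le C\Gamma/\kappa^2$.*

PROOF. Take $\delta$ from Lemma 5 for $\eta/3$. By Lemma 4 and Markov's inequality there is $C_1$ such that, for each $a\in A$ and $r=1,2$, with probability at least $1-\delta/2$,
$$|Z_a^r(v)|\le\tfrac14c_*q(v)+C_1\Delta\quad\text{for all }v\in V.\tag{9}$$
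Put $t=4C_1\Delta/c_*$. As $\kappa(\cdot)$ is nonincreasing, it suffices to prove (ii) with $\kappa=\kappa(t)$. If $\kappa=0$, omit everything below that involves it.

Let $x=C_2/\kappa^2$ with $C_2\ge1$. Apply Lemma 3 with $\lambda=1$, and Markov's inequality, on the balls $\|v\|^2\le2^jx\Gamma$, $j\ge0$. We find that
$$|Z_a^r(v)|\le\tfrac14c_*\kappa\max(\|v\|^2,x\Gamma)\quad\text{for all }v\in V,\tag{10}$$
except with probability at most $C\kappa^{-1}\sum_j(2^jx)^{-1/2}$. This is at most $\delta/2$ for large $C_2$.

Suppose that (9) and (10) hold for both halves and that $G_a(v)\ge0$. By (3) and (9),
$$q(v)\le t,\qquad G_a(v)\le2C_1\Delta.$$
At most $t$ coordinates of $v$ then exceed 1 in modulus, so $q(v)\ge\kappa\|v\|^2$. By (3) and (10),
$$\|v\|^2\le x\Gamma,\qquad G_a(v)\le\tfrac12c_*\kappa x\Gamma.$$

Apply Lemma 5 with $j=h$ to the events that (9) or (10) fails. For the resulting $a$ we have $\hat s\le a$ and $K(a)=h$. Hence $G_a(\hat v)\ge0$ by (2), and the bounds on $\hat v$ follow.

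Next let $m$ be the least integer exceeding $\min(2C_1\Delta,\frac12c_*\kappa x\Gamma)$. The assumption on $\Delta$ ensures that $m\le c_0n$. Apply Lemma 5 with $j=h-m$. For the resulting $a$, no $v$ has $G_a(v)\ge m$, so $\hat s>a>\xi_{(h-m)}$ by (2).

A sum of $m$ uniform spacings has mean $m/(n+1)$. Also $\xi_{(h-m)}$ and $\xi_{(h)}$ lie in $A$ with probability tending to one. Hence $\xi_{(h)}-\xi_{(h-m)}\le Cm/n$ with probability at least $1-\eta/3$. This gives the bounds on $\hat s$. □

## 4. Lower bounds

We now show that some incorrect fit covers $c\Gamma$ more observations than the correct one.

**LEMMA 6.** *For each $\delta>0$ there are $c,C$ such that, if $\Gamma\ge C$ and $a\in A$, then $\max_{v\in V}G_a(v)\ge c\Gamma$ on an event in $\mathscr F_0$ of probability at least $1-\delta$.*

PROOF. *Reduction to fair signs.* If $\xi_i=\sigma_ia+t_i$ with $\sigma_i=\pm1$ and $0<|t_i|\le\tau$, put $i$ into a set $B$ with probability $f(a+|t_i|)/f(\xi_i)$, using the $i$th auxiliary uniform variable. Given $B$ and $(t_i)_{i\in B}$, the $\sigma_i$ with $i\in B$ are independent fair signs. Define
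$$H(v)=\sum_{i\in B}\sigma_i\big(1\{v_i\ge t_i\}-1\{0\ge t_i\}\big),\qquad U(v)=\sum_{i\notin B}1\big\{||\xi_i|-a|\le\min(|v_i|,\tau)\big\}.$$
If $i\in B$ and $|v_i|\le\tau$, then $\chi_i(v_i)$ is at least the $i$th term of $H(v)$. At most $\|v\|^2/\tau^2$ coordinates exceed $\tau$ in modulus. Hence
$$G_a(v)\ge H(v)-U(v)-2\|v\|^2/\tau^2,$$
and the right side is $\mathscr F_0$-measurable.

Let $\mathscr G$ be generated by $B$ and $(\xi_i)_{i\in B}$. As $f$ is Lipschitz on $[a-\tau,a+\tau]$,
$$\mathbb P\big(||\xi_i|-a|\le y\mid i\notin B\big)\le Cy^2,\qquad 0\le y\le\tau.$$
Thus $\mathbb E(U(v)\mid\mathscr G)\le C\|v\|^2$ for every $\mathscr G$-measurable $v$. By Markov's inequality it is enough, for a suitable $M=M(\delta)$, to find a $\mathscr G$-measurable $v\in V$ with
$$\mathbb P\big(H(v)-M\|v\|^2\ge c\Gamma\big)\ge1-\delta/2.\tag{11}$$

Let $d(v,w)$ count the $i\in B$ with $1\{v_i\ge t_i\}\ne1\{w_i\ge t_i\}$. This is a sum of independent indicators. On $\{i\in B\}$ the offset $t_i$ has subdensity $2f(a+|t|)$, which is bounded above and below on $[-\tau,\tau]$. Discarding the coordinates where $|v_i|$ or $|w_i|$ exceeds $\tau$, and using the Cauchy–Schwarz inequality, we obtain
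$$c\Big(\|v-w\|_1-\tau^{-1}\|v-w\|(\|v\|+\|w\|)\Big)\le\mathbb Ed(v,w)\le C\|v-w\|_1.\tag{12}$$

We distinguish two cases by means of an integer $j_0\ge1$. It is fixed in the first case and does not depend on the design.

*Case 1: $\gamma_0<2^{-j_0}\Gamma/4$.* Call $j$ *good* if
$$j\ge j_0,\qquad\gamma_j\ge\gamma_{j-1}/8,\qquad\nu_j\ge12^{-3}\Gamma.$$
The $\gamma_j$ violating these conditions sum, respectively, to at most $2^{j_0}\gamma_0$, $\frac18\sum_j\gamma_j$ and $\frac14\Gamma^{1/3}k^{2/3}$. By Lemma 1 each of these is at most $\Gamma/4$, so the good $\gamma_j$ sum to at least $\Gamma/4$. For good $j$ we have $\nu_{j-1}\le2^{11}\nu_j$ and $\gamma_j\ge2^j/12$.

Let $L\ge2$ be an integer. Choose a residue class modulo $L$ whose set $\mathscr J$ of good indices satisfies
$$\Lambda:=\sum_{j\in\mathscr J}\gamma_j\ge\frac{\Gamma}{4L}.$$
For $\theta\in(0,1]$ and a small constant $c_2$, put
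$$r_j=\theta\sqrt{\gamma_j\nu_j}=\theta\gamma_j^22^{-j}\ge\theta2^j/144,\qquad\ell_j=c_2\theta2^j.$$
We shall fix $c_2$, $L$, $\theta$ and $j_0$ in this order. Only the last two depend on $\delta$, and the constants $c,C$ in the rest of this case do not depend on $\delta$, $\theta$ or $j_0$. We take $j_0$ so large that $\ell_{j_0}\ge1$.

We first construct a packing for each $j\in\mathscr J$. Let
$$w=2^{-(j-1)/2}\sum_{2^{j-1}<m\le2^j}\pm u_m$$
with independent fair signs, and let $w'$ be an independent copy. By the inequalities of Jensen, Khintchine and Minkowski,
$$\mathbb E\|w-w'\|_1\ge2^{-j/2}\sum_i\Big(\sum_mu_{mi}^2\Big)^{1/2}\ge2^{-j/2}\Big(\sum_m\|u_m\|_1^2\Big)^{1/2}\ge\sqrt{\nu_j/2}.$$
By (1), $\|w-w'\|_1$ is a convex function of the signs with Lipschitz constant at most $C(\nu_j2^{-j})^{1/2}$. So T6 gives
$$\mathbb P\big(\|w-w'\|_1<\tfrac12\sqrt{\nu_j}\big)\le C\exp(-c2^j).$$
Take $\lceil e^{\ell_j}\rceil$ independent copies and multiply them by $\theta\sqrt{\gamma_j}$. For small $c_2$ and large $j_0$, a union bound yields a deterministic set $T_j$ of this cardinality with
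$$\|w\|^2=\theta^2\gamma_j,\qquad\|w\|_1\le Cr_j,\qquad\|w-w'\|_1\ge r_j/2$$
for all distinct $w,w'\in T_j$. Different sets $T_j$ lie in orthogonal subspaces.

Let $T_{<j}$ be the set of sums $\sum_{l\in\mathscr J,\,l<j}w^{(l)}$ with $w^{(l)}\in T_l$. It has at most $\exp(2^{2-L}\ell_j)$ elements. For $z\in T_{<j}$ and $w\in T_j$ we have
$$\|z+w\|\le\theta\sqrt{2\Gamma}\le C\theta\sqrt{\nu_j}.$$
For the pair $z+w$, $z+w'$, the subtracted term in (12) is therefore at most $C\theta r_j$. This is at most $r_j/4$ for small $\theta$. By Chernoff's bounds,
$$d(z+w,z+w')\ge cr_j,\qquad d(z+w,z)\le Cr_j\tag{13}$$
for all $z\in T_{<j}$ and all distinct $w,w'\in T_j$, except with probability at most $2\exp(5\ell_j-cr_j)$. Fix $c_2$ so small that this is at most $2e^{-\ell_j}$ and that $\ell_j\le r_j$.

Condition on $B$ and on offsets satisfying (13). By T5, for each $z\in T_{<j}$ the variable
$$\Phi_z=\max_{w\in T_j}\big(H(z+w)-H(z)\big)$$
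has mean at least $c\sqrt{r_j\ell_j}$. We write this number as $2c_3\theta\gamma_j$. The variable $\Phi_z$ is convex in the signs, with Lipschitz constant at most $C\sqrt{r_j}$. By T6,
$$\mathbb P(\Phi_z<c_3\theta\gamma_j)\le Ce^{-c_4\ell_j},$$
where $c_3$ and $c_4$ do not depend on $L$ or $\theta$.

Fix $L$ with $2^{2-L}\le c_4/2$. Then $\Phi_z\ge c_3\theta\gamma_j$ for all $j\in\mathscr J$ and all $z\in T_{<j}$, except with probability at most $C\sum_{j\ge j_0}\exp(-c\theta2^j)$. On this event, choosing maximizers $w^{(j)}\in T_j$ successively gives a vector $v=\sum_{j\in\mathscr J}w^{(j)}$ with
$$H(v)\ge c_3\theta\Lambda,\qquad\|v\|^2=\theta^2\Lambda.$$
Fix $\theta$ small enough that also $M\theta\le c_3/2$. Then fix $j_0$ so that the exceptional probability is at most $\delta/2$. This proves (11) in Case 1.

*Case 2: $\gamma_0\ge2^{-j_0}\Gamma/4$.* Put $w=\theta\sqrt{\gamma_0}\,u_1$ with a new $\theta\in(0,1]$, so that $\|w\|_1=\theta\gamma_0^2$. If $\gamma_0$ is large in terms of $\theta$ and $\delta$, then (12) and Chernoff's bound give $d(w,0)\ge c\theta\gamma_0^2$ with probability at least $1-\delta/4$.

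Given $B$ and the offsets, the process $H(sw)$, $0\le s\le1$, traces a simple symmetric random walk with $d(w,0)$ steps, since its jump times are almost surely distinct. By the reflection principle and the central limit theorem, its maximum is then at least $c_5\sqrt\theta\,\gamma_0$ with conditional probability at least $1-\delta/4$. Here $c_5$ depends on $\delta$ but not on $\theta$.

Since $\|sw\|^2\le\theta^2\gamma_0$, we obtain (11) by choosing $\theta$ with $M\theta^2\le c_5\sqrt\theta/2$ and then requiring $\Gamma$ to be large. □

For $S\subset\{1,\dots,n\}$, let $X_S$ be $X$ with the rows in $S$ replaced by zero. The main case of the next theorem is $S=\varnothing$. The general case says that a small set of carriers cannot remove the error, however informative those carriers are.

**THEOREM 2.** *Suppose* F1 *holds. For each $\eta>0$ there are $c,C$ with the following property. Let $X$ be any design, and let $S$ satisfy $\Gamma(X_S)\ge C$ and $|S|\le c\Gamma(X_S)$. Then, with probability at least $1-\eta$,*
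$$s_0-\hat s\ge c\,\Gamma(X_S)/n\qquad\text{and}\qquad\|X_S(\hat b-\beta)\|^2\ge c\,\Gamma(X_S).$$
*If moreover $\Delta(X_S)\le R\,\Gamma(X_S)$, one may add the conclusion $q(X_S(\hat b-\beta))\ge c'\Gamma(X_S)$, where $c'>0$ depends also on $R$.*

PROOF. We apply Lemmas 3, 4 and 6 to $X_S$, and write $\Gamma$ for its index. Take $\delta$ from Lemma 5 for $\eta/2$. Let $c_1$ be the constant $c$ of Lemma 6, and let $E_{a,0}$ be the complement of the event in that lemma. Put $m=[c_1\Gamma/2]$. Since $\Gamma\le3n/2$, we may decrease $c_1$ so that $m\le c_0n$. We choose $c$ and $C$ so that $m$ is large and $|S|\le m/2$.

In Lemma 3 take first $\lambda$ large and then $x$ small. By Markov's inequality, for $r=1,2$, with probability at least $1-\delta/2$,
$$\sup_{\|v\|^2\le x\Gamma}|Z_a^r(v)|<m/4.\tag{14}$$
If $\Delta(X_S)\le R\Gamma$, Lemma 4 gives $M=M(R,\eta)$ such that, with probability at least $1-\delta/2$,
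$$\sup_v\big(|Z_a^r(v)|-Mq(v)\big)\le m/8.\tag{15}$$
Both suprema are taken in the column space of $X_S$. Let $E_{a,r}$ be the event that (14), or (15) where it applies, fails. By Lemma 5, with probability at least $1-\eta/2$ there is an $a\in A$ with $K(a)=h-m$ for which no $E_{a,r}$ occurs.

For every $b$ we have $|G_a(Xb)-G_a(X_Sb)|\le|S|$. As some $b$ has $G_a(X_Sb)\ge2m$, (2) gives
$$\hat s\le a<\xi_{(h-m+1)},\qquad G_a(X\hat b)\ge m.$$
The density of $|\xi_1|$ is bounded. Chebyshev's inequality for a sum of $m-1$ uniform spacings therefore gives $\xi_{(h)}-\xi_{(h-m+1)}\ge cm/n$ with probability at least $1-\eta/2$. This proves the bound on $\hat s$.

For $v=X_S\hat b$, (3) gives
$$m/2\le G_a(v)\le|Z_a^1(v)|+|Z_a^2(v)|.$$
By (14) this forces $\|v\|^2>x\Gamma$. By (15) it forces $q(v)\ge m/(8M)$. □

From now on we consider sequences of designs, with $k=k_n$. The upper and lower bounds agree under either of the following conditions.

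**X1.** $\Delta=O(\Gamma)$.

**X2.** $\liminf_n\kappa(C\Delta)>0$ for every $C$.

**COROLLARY.** *Suppose that* F1 *holds, $k/n\to0$ and $\Gamma\to\infty$. Under* X1 *or* X2,
$$n(s_0-\hat s)\asymp_p\Gamma\qquad\text{and}\qquad q(\hat v)\asymp_p\Gamma.$$
*Under* X2, *also $\|\hat v\|^2\asymp_p\Gamma$.*

PROOF. We have $\Delta=o(n)$, so Theorems 1 and 2 both apply. Under X2 the lower bound for $q$ follows from that for $\|\hat v\|^2$, because $q(\hat v)\le C\Delta$ implies $q(\hat v)\ge\kappa(C\Delta)\|\hat v\|^2$. □

**EXAMPLE 1.** Suppose that $\max_iP_{ii}=O(k/n)$. As $\sum P_{ii}=k$, Lemma 1(iii) shows that $\Gamma$ has order $k^{2/3}n^{1/3}$, and X1 holds. No condition on $\lambda_n(\alpha)$ is involved. For instance, balanced complete factorial layouts with any numbers of levels are included.

**EXAMPLE 2.** Consider a one-way layout with group sizes $n_1\ge\dots\ge n_k$. Clearly $\Delta\le\sum n_j^{1/3}$. The extreme point argument of Lemma 1, applied to the vector of group effects, gives $N_m\ge\sum_{j\ge m}n_j$. Hence $N_m/m\ge n_{2m-1}$ when $2m-1\le k$, and $\Gamma\ge\frac12\sum n_j^{1/3}$. Thus X1 holds. If $k/n\to0$, then, however unbalanced the layout,
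$$n(s_0-\hat s)\asymp_p\sum_jn_j^{1/3},\qquad\sum_jn_j\min\big((\hat b_j-\beta_j)^2,1\big)\asymp_p\sum_jn_j^{1/3}.$$

**EXAMPLE 3.** Let $k=1$ and $x_i=i^{-1/2}$. Then $N_1\sim4n/\log n$ and $\Delta=n^{1/3}$, so X1 fails. However, $\kappa(C\Delta)\to2/3$, so X2 holds. The corollary gives
$$|\hat b-\beta|\asymp_pn^{1/6}(\log n)^{-2/3}.$$
The estimator diverges, although least squares is consistent when the errors have finite variance.

## 5. Consistency and asymptotic normality

Let $X$ have $k$ columns and full rank. Davies' conditioning number is
$$\lambda_n(\alpha)=\min_{|T|=[n\alpha]}\ \min_{\|\theta\|=1}\ \max_{i\in T}|x_i^T\theta|.$$
It is nondecreasing in $\alpha$, so the conclusion $\lambda_n(\alpha)\|\hat b-\beta\|\to0$ becomes stronger as $\alpha$ approaches 1. We determine how fast $\alpha$ may do so.

**THEOREM 3.** *Suppose that* F1 *holds, $k/n\to0$ and $\frac12\le\alpha_n<1$. Put $t=n-[n\alpha_n]$ and $D=k^{2/3}n^{1/3}$.*

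(i) *If $t/D\to\infty$, then $\lambda_n(\alpha_n)\|\hat b-\beta\|=O_p(\sqrt{D/t})$ for every sequence of designs.*

(ii) *There are designs for which $(\lambda_n(\alpha_n)\|\hat b-\beta\|)^{-1}=O_p(\sqrt{\max(t,k)/D})$.*

(iii) *If $t/D\to0$, then for any $L_n\ge1$ there are designs with $\lambda_n(\alpha_n)\ge L_n/10$ for large $n$ and $\|\hat b-\beta\|^{-1}=O_p((n/k)^{1/3})$.*

*In particular, $\lambda_n(\alpha_n)\|\hat b-\beta\|\to0$ in probability for all sequences of designs if and only if*
$$(1-\alpha_n)(n/k)^{2/3}\to\infty.$$

PROOF. At least $t$ of the $|x_i^T\hat b|$ are at least $\lambda_n(\alpha_n)\|\hat b\|$. By Theorem 1(i),
$$t\min\big(\lambda_n(\alpha_n)^2\|\hat b\|^2,1\big)\le q(\hat v)=O_p(D),$$
which proves (i).

Call an $m\times k$ matrix $W$ *spread* if, for every unit vector $\theta$, we have $\|W\theta\|\le2\sqrt m$ and at least $3m/4$ entries of $W\theta$ have modulus at least $1/10$. There is an integer $C_0$ such that, for $m\ge C_0k$, a standard Gaussian matrix is spread with probability greater than $\frac12$. This follows from the usual bound on its operator norm and from T3 applied to slabs, since a standard normal variable lies in $(-0.1,0.1)$ with probability less than $0.08$.

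Put $m=\min(n,\max(2t,C_0k))$. For large $n$ we have $m\ge C_0k$ and $3m/4>t$. There is thus a spread $n\times k$ matrix whose first $m$ rows also form a spread matrix. Let $X$ be obtained from it by multiplying these $m$ rows by $L\ge1$. Then $\lambda_n(\alpha_n)\ge L/10$.

For (ii) take $L=\sqrt{n/m}$. For unit $\theta$ we have $\|X\theta\|^2\le8n$ and $\|X\theta\|_1\ge3n/40$. Hence all the $N_j$ are at least $cn$, and $\Gamma\ge cD$. By Theorem 2, with probability at least $1-\eta$ we have $\|\hat b\|^2\ge c(\eta)D/n$. Then $\lambda_n(\alpha_n)^2\|\hat b\|^2\ge c(\eta)D/(100m)$, which proves (ii).

For (iii) take $L=L_n$, and let $S$ consist of the first $m$ rows. Now $m=o(D)$, because $k/D\to0$. The matrix $X_S$ does not depend on $L$, and satisfies $\|X_S\theta\|^2\le4n$ and $\|X_S\theta\|_1\ge(3n/4-m)/10$. So $\Gamma(X_S)\ge cD$, and Theorem 2 gives (iii).

The last assertion follows from (i) and (ii), since $t/D=(1-\alpha_n)(n/k)^{2/3}+o(1)$ and $k/D\to0$. □

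**EXAMPLE 4.** The designs in this proof show how many good leverage points the estimator needs before it benefits from them. Let $k/n\to0$, let $m$ be any integer with $C_0k\le m\le n$, and let $L\ge n/m$. For unit $\theta$, $\|X\theta\|_1$ has order $Lm$ and $\|X\theta\|^2$ has order $L^2m$. So $\Gamma(X)$ has order $k^{2/3}m^{1/3}$.

If $m/D\to\infty$, then X2 holds, and
$$\|\hat b-\beta\|\asymp_pL^{-1}(k/m)^{1/3}.$$
If $m/D\to0$, the error is at least of order $(k/n)^{1/3}$, however large $L$ is. In the latter case Theorem 2 also shows that $n(s_0-\hat s)$ and $q(\hat v)$ are at least of order $D$, which is much larger than $\Gamma(X)$. The corollary is therefore false without some condition on the design.

We finally consider the scale. The central limit theorem for sample quantiles gives
$$\sqrt n(s_0-a_0)\Rightarrow N\Big(0,\frac{p(1-p)}{4f(a_0)^2}\Big).\tag{16}$$

**THEOREM 4.** *Suppose* F1 *holds, and consider any sequence of designs.*

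(i) *$\hat s\to a_0$ in probability if and only if $k/n\to0$.*

(ii) *The limit* (16) *holds with $\hat s$ in place of $s_0$ if $\Delta=o(\sqrt n)$, and only if $\Gamma=o(\sqrt n)$. Under* X1 *or* X2 *it holds if and only if $\Gamma=o(\sqrt n)$.*

PROOF. If $k/n\to0$, Theorem 1(i) gives $s_0-\hat s=o_p(1)$. Otherwise $\Gamma\ge k\ge cn$ along a subsequence, for some $c>0$, and Theorem 2 shows that $s_0-\hat s$ does not tend to zero. This proves (i).

The sufficiency statements in (ii) follow from Theorem 1 and (16). Here $\Gamma=o(\sqrt n)$ implies $k/n\to0$, so Theorem 1 applies.

Conversely, suppose that $\sqrt n(\hat s-a_0)$ has the limit (16). The nonnegative variable
$$\arctan\big(\sqrt n(s_0-a_0)\big)-\arctan\big(\sqrt n(\hat s-a_0)\big)$$
then has mean tending to zero. By tightness, $\sqrt n(s_0-\hat s)\to0$ in probability. Theorem 2 now forces $\Gamma=o(\sqrt n)$. □

Since $\Delta\le k^{2/3}n^{1/3}$, Davies' normal limit needs no condition on the carriers when $k=o(n^{1/4})$. By Example 1 this growth condition is necessary for every sequence of designs with leverages $O(k/n)$. By Example 2 the necessary and sufficient condition in a one-way layout is $\sum_jn_j^{1/3}=o(\sqrt n)$.
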